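# On the Minimax Regret for Multi-Armed Bandits with Recurring Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a player gains, in multi-armed bandits with expert advice, from seeing the advice before acting. With $K$ arms, $N$ experts, $T$ rounds and an unrestricted adversary, the gain is known to be at most a constant factor. We consider advice that takes at most $S$ distinct values, in arbitrary order and with arbitrary losses. If the player must choose an expert first, or if the adversary is adaptive, we show that the minimax regret is $\Theta(\sqrt{KT\min\{S,\log_+\frac NK\}})$. If the player sees the advice first and the adversary is oblivious, it drops to $\Theta(\sqrt{KT\min\{S,\frac{\log N}{\log K}\}})$, provided that $S\log^4T\le K^{1-\delta}$ for a constant $\delta>0$. The rate conjectured by Seldin and Lugosi, which is false in general, is therefore correct in this regime. The order of moves can change the regret by a factor of order $\sqrt{\log K}$, which is the largest possible.

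## 1 Introduction

This paper studies multi-armed bandits with expert advice (BwE) [Auer et al., 2002]. The EXP4 algorithm has regret $O(\sqrt{KT\log N})$, which Kale [2014] improved to $O(\sqrt{KT\log_+(N/K)})$, where $\log_+y=\max\{\log y,1\}$. Seldin and Lugosi [2016] proved a lower bound of $\Omega(\sqrt{KT\log N/\log K})$ and conjectured that it is tight.

Ito [2024] showed that Kale's bound is optimal for a *committed* player, who chooses an expert before seeing the advice. Cesa-Bianchi et al. [2025] obtained the same lower bound under more restricted feedback. Chase et al. [2025] extended it, using an adaptive adversary, to an *observing* player, who sees the advice first. This refuted the conjecture and suggests that the order of moves is immaterial.

The constructions of Ito and of Chase et al. keep drawing fresh advice. When experts are fixed policies on a small context space, however, the same advice comes back many times. Ito [2024] measures the effect of the number $S$ of contexts in contextual linear bandits, but not in BwE. We ask: **does the order of moves matter when only $S$ distinct advice vectors occur?**

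It does, as Table 1 shows. Our main contribution is an algorithm for an observing player against an oblivious adversary with regret
$$O\left(\sqrt{\frac{KT\log N}{\log_+\left(K/(S\log^4T)\right)}}\right).$$
To our knowledge, the best earlier guarantee in this setting was the minimum of Kale's bound and the $O(\sqrt{SKT})$ obtained by treating contexts separately. We also prove that both assumptions are needed. If either is dropped, then $O(\log_+(N/K))$ advice vectors already force Kale's rate.

For example, take $N=K^2$, $\log K\le S\le\sqrt K$ and $T=K^{10}$, with $K$ large. The minimax regret against an oblivious adversary is then $\Theta(\sqrt{KT})$ for an observing player and $\Theta(\sqrt{KT\log K})$ for a committed one.

**Table 1:** Regret bounds for BwE. $S$: number of distinct advice vectors. The bound marked $*$ assumes $S\log^4T\le K^{1-\delta}$.

| Player | Adversary | Advice | Reference | Bound |
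|---|---|---|---|---|
| committed | adaptive | any | [Kale, 2014] | $O(\sqrt{KT\log_+\frac NK})$ |
| committed | oblivious | any | [Ito, 2024] | $\Omega(\sqrt{KT\log_+\frac NK})$ |
| observing | adaptive | any | [Chase et al., 2025] | $\Omega(\sqrt{KT\log_+\frac NK})$ |
| observing | oblivious | $S$ values | [Seldin and Lugosi, 2016] | $\Omega(\sqrt{KT\min\{S,\frac{\log N}{\log K}\}})$ |
| observing | oblivious | $S$ values | **[This work]** | $O(\sqrt{KT\min\{S,\frac{\log N}{\log K}\}})^*$ |
| committed | oblivious | $S$ values | **[This work]** | $\Theta(\sqrt{KT\min\{S,\log_+\frac NK\}})$ |
| either | adaptive | $S$ values | **[This work]** | $\Theta(\sqrt{KT\min\{S,\log_+\frac NK\}})$ |

A dependence on $\log N/\log K$ is known for mistake bounds in bandit classification [Filmus et al., 2024], where one correct guess identifies the right label. With general losses, one observation says very little. Our algorithm therefore runs *tests*: it picks an arm at random and compares it with a baseline for as long as the arm stays ahead. A test that gets far ahead multiplies the weights of the experts recommending that arm by up to $K^{\Omega(1)}$. A ballot-type count shows that regret against an expert produces successful tests on its arms at a proportional rate. Misleading successes are paid for by the loss they save. The remaining difficulty is that tests must not compete for rounds. We prevent this with a baseline that keeps up with almost all arms although it samples only a few.

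Several ingredients have precedents. Cesa-Bianchi et al. [2026] count the starting times of probes that never fall behind, in apple tasting with switching costs. Zhang [2026] separates a main learner from randomized challengers and uses their gains to pay for adaptation. Our baseline is the fixed-share algorithm with implicit exploration of Neu [2015], run on a random list of arms.

The lower bound for committed players keeps the two-arm blocks of Ito [2024], which build on Chen et al. [2024], and replaces the fresh advice by a linear code. The lower bound for adaptive adversaries removes the advantage of an arm once it has been pulled often, a device also used by Bacchiocchi et al. [2026].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{Ber}(p)$ for the Bernoulli distribution with mean $p$. Logarithms are natural unless a base is shown.

## 2 Multi-armed bandits with recurring advice

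### 2.1 Problem setting

Let $2\le K\le N$ and $T\ge2$. In round $t$, the adversary selects an advice vector $e_t\in[K]^N$ and a loss vector $\ell_t\in[0,1]^K$. An *observing* player sees $e_t$ and then pulls an arm $I_t$. A *committed* player selects an expert $J_t$, then sees $e_t$ and pulls $I_t=e_t(J_t)$. In both cases, the only loss revealed is $\ell_t(I_t)$. The regret is
$$R_T=\max_{j^*\in[N]}\mathbf E\left[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(e_t(j^*))\big)\right].$$
An *oblivious* adversary fixes all $(e_t,\ell_t)$ in advance. An *adaptive* one may use $I_1,\dots,I_{t-1}$.

**Assumption 1.** The sequence $e_1,\dots,e_T$ takes at most $S$ distinct values.

This assumption is in force throughout. We call the values *contexts*, so expert $j$ recommends arm $x(j)$ in context $x$. The player knows $S$ but need not know the contexts in advance. Our lower bounds hold even if it does.

### 2.2 Minimax regret

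**Theorem 1.** *Suppose $T\ge K\min\{S,\log_2N\}$.*

*(a) If the player is committed or the adversary is adaptive, the minimax regret is $\Theta(\sqrt{KT\min\{S,\log_+(N/K)\}})$.*

*(b) Fix $\delta\in(0,1)$. If the player is observing, the adversary is oblivious and $S\log^4T\le K^{1-\delta}$, the minimax regret is $\Theta(\sqrt{KT\min\{S,\log N/\log K\}})$, with constants depending only on $\delta$.*

Two of the required bounds follow from standard arguments, given in Appendix A.

**Lemma 1.** *(i) If $T\ge K\min\{S,\log_2N\}$, an oblivious adversary can force regret $\Omega(\sqrt{KT\min\{S,\log N/\log K\}})$ on any player. (ii) A committed player can achieve regret $O(\sqrt{SKT})$ against adaptive adversaries.*

Part (a) follows from Lemma 1(ii), Kale's bound, and Theorems 3 and 4. Part (b) follows from Lemma 1 and Corollary 1. Comparing part (a) with Lemma 1(i) shows that the minimax regrets of the four settings never differ by more than $O(\sqrt{\log K})$.

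## 3 Observing players and oblivious adversaries

### 3.1 Algorithm

The algorithm has one free parameter $M\ge3$, which bounds the factor by which a weight can grow in one round. Put
$$L=\lceil\log_2T\rceil+3,\quad \varepsilon=\sqrt{\frac{K\log N}{T\log M}},\quad \alpha=\frac{\varepsilon}{400},\quad H=\left\lceil\frac{16M}{\alpha}\right\rceil,\quad \beta=\frac1{\varepsilon H},$$
$$n=4L\left\lceil\frac{4L}\beta\right\rceil,\quad k=40nL,\quad \gamma=\frac1{2k},\quad \nu_0=\left\lceil\frac{\beta K}M\right\rceil .$$
We assume that, for a sufficiently large universal constant $C_0$,
$$\varepsilon\le\tfrac12,\qquad K\ge C_0SM^3L^4. \tag{1}$$
Since $\beta=\Theta(1/M)$ and $k=O(ML^3)$, this implies
$$n\le K\le\varepsilon^2T,\qquad 8SL/\gamma\le\beta K/M. \tag{2}$$

**Tests and epochs.** A *test* consists of a context, an arm and an integer counter that starts at $1$. It *fails* when the counter reaches $0$ and *succeeds* when it reaches $H$. In either case it is removed. Several tests may have the same context and arm. Time is divided into *epochs*, each of which ends with its $\nu_0$-th success.

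**Weights.** Expert $j$ has weight $w_t(j)$ at the start of round $t$, with $w_1(j)=1$. If the current epoch began at round $t_0$, define
$$r_t(x,a)=1+K\cdot\frac{\sum_{j:x(j)=a}w_t(j)}{\sum_jw_{t_0}(j)},\qquad \mu_x(a)=\frac{r_{t_0}(x,a)}{2K}.$$
Note that $\mu_x$ is a probability distribution on $[K]$.

**Baselines.** When a context $x$ first appears in an epoch, it receives a new *baseline*. This consists of a list $a_1,\dots,a_n$ of independent draws from $\mu_x$ and a distribution $q$ on $[n]$, initially uniform. In each round with context $x$, it draws $i_t\sim q$ and proposes the arm $B_t=a_{i_t}$. When trained on $\ell_t(B_t)$, it performs the following update, where $\eta=\varepsilon/(3n)$:
$$\hat\ell_t(i)=\frac{\ell_t(B_t)\mathbf 1[i=i_t]}{q(i)+\eta},\qquad q(i)\leftarrow\Big(1-\frac1T\Big)\frac{q(i)e^{-\eta\hat\ell_t(i)}}{\sum_{i'}q(i')e^{-\eta\hat\ell_t(i')}}+\frac1{nT}. \tag{3}$$

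**Algorithm 1** (Exponential weights driven by tests). In round $t$, observe $x=e_t$, obtain $B_t$ from the baseline of $x$, and flip a fair coin.

1. On heads (a *training round*), pull $B_t$ and train the baseline of $x$.
2. On tails (a *trial round*), take exactly one of the following actions.
   - **Serve** a test of context $x$, each such test having probability $\gamma$. Let $a$ be its arm. Draw a uniform sign $\sigma$, and pull $B_t$ if $\sigma=1$ and $a$ otherwise. Add $1$ to the counter with probability $\frac12+\frac14(\sigma\ell_t(I_t)-\varepsilon)$, and subtract $1$ otherwise.
   - **Start** a test $(x,a,1)$, each arm $a$ having probability $\alpha r_t(x,a)/K$, and pull $B_t$. The start is refused if $x$ already has $k$ tests.
   - **Idle** with the remaining probability, and pull $B_t$.
3. If a test on $(x,a)$ succeeded, multiply the weight of every $j$ with $x(j)=a$ by $M^{1/r_t(x,a)}$. If this ends the epoch, discard all tests and baselines.

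Lemma 2 below gives $\sum_ar_t(x,a)\le3K$. The idle probability is therefore at least $1-k\gamma-3\alpha\ge\gamma$, and the algorithm is well defined.

### 3.2 Regret upper bound

**Theorem 2.** *Under (1), Algorithm 1 has $R_T=O(\sqrt{KT\log N/\log M})$ against every oblivious adversary.*

**Corollary 1.** *For all $K,N,S,T$, an observing player can guarantee, against every oblivious adversary,*
$$R_T=O\left(\sqrt{\frac{KT\log N}{\log_+(K/(S\log^4T))}}\right).$$

*Proof.* Take $M=(K/(C_0SL^4))^{1/3}$. If $M<3$, the denominator is $O(1)$ and EXP4 suffices. Otherwise the denominator is $O(\log M)$. Apply Theorem 2 if $\varepsilon\le1/2$, and use $R_T\le T\le2\varepsilon T$ if not. □

To prove Theorem 2, fix the sequence $(e_t,\ell_t)$ and a best expert $j^*$. Let $\nu$ be the total number of successes, and define
$$\Delta_t(a)=\ell_t(B_t)-\ell_t(a),\qquad \bar R=\mathbf E\sum_{t=1}^T\Delta_t(e_t(j^*)).$$
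Thus $\bar R$ is the regret of the baselines. Given the past and $B_t$, the step $\zeta\in\{\pm1\}$ of a served test on arm $a$ satisfies
$$\Pr[\zeta=1]=\frac12+\frac{\Delta_t(a)-2\varepsilon}8\ge\frac14,\qquad \mathbf E\zeta=\frac{\Delta_t(a)-2\varepsilon}4. \tag{4}$$

The first two lemmas describe the cost and the benefit of a success.

**Lemma 2.** *We have $\log w_{T+1}(j^*)\le\log N+\nu M/K$. Within an epoch beginning at $t_0$, each $r_t(x,a)$ is nondecreasing, and $\sum_a(r_t(x,a)-r_{t_0}(x,a))\le\beta K$ for every $x$.*

*Proof.* Let $W_0$ be the total weight at $t_0$. By convexity, $M^{1/r}-1\le M/r$ for $r\ge1$. A success with $r_t(x,a)=r$ therefore adds at most $W_0\frac{r-1}K\cdot\frac Mr\le W_0M/K$ to the total weight. Weights never decrease, so the total grows by a factor of at most $1+M/K$, which proves the first claim. The second follows because at most $\nu_0-1\le\beta K/M$ successes of an epoch precede any of its rounds. □

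**Lemma 3.** $R_T\le\bar R+3\alpha T-2H\,\mathbf E\nu$.

*Proof.* We have $I_t=B_t$ unless a test is served. When a test on $a$ is served, the conditional mean of $\ell_t(B_t)-\ell_t(I_t)$ is $\Delta_t(a)/2\ge2\mathbf E\zeta$. The steps of any one test sum to at least $-1$, and to $H-1$ if it succeeds. The expected number of tests is at most $3\alpha T/2$. □

We next show that starts are almost never refused. The baselines of an epoch receive no information from its tests. We may therefore generate, when the epoch begins, all its lists, fair coins and proposals up to round $T$ as if it never ended, and discard the unused part later. The following lemma refers to this continued run and is proved in Appendix A.

**Lemma 4.** *Fix an epoch, a context $x$ and its list. With probability at least $1-2^{-4L}$, every listed arm $a$ and every set $U$ of consecutive trial rounds of $x$ satisfy $\sum_{t\in U}(\Delta_t(a)-\varepsilon)\le k/\varepsilon$.*

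We need a similar guarantee for most arms outside the list. Consider a fixed sequence of at most $T$ loss vectors. Say that a list *covers* an arm $a$ if, on every suffix of the sequence, some sequence of listed arms with at most two switches has loss at most that of $a$ plus $1$.

**Lemma 5.** *Let $\mu$ be any distribution on $[K]$. With probability at least $1-2^{-4L}$, a list of $n$ independent draws from $\mu$ covers all arms outside a set of $\mu$-measure at most $\beta$.*

*Proof.* We first show that, in any list, at most $2L$ entries are not covered by the other entries. Number such entries $1,\dots,b$ so that their violating suffixes begin at $s_1\le\dots\le s_b$. We may assume $b\ge3$. Let $\Lambda_j(s)$ be the loss of entry $j$ on the suffix beginning at $s$. For $j<i$, put
$$d(j,i)=\Lambda_j(s_i)-\Lambda_i(s_i)\in(1,T].$$

For $j<i\le b-2$, follow entry $j$ from $s_i$, switch to $i+1$ at $s_{i+1}$, and switch to $i+2$ at $s_{i+2}$. The resulting loss is $\Lambda_j(s_i)-d(j,i+1)-d(i+1,i+2)$, and it must exceed $\Lambda_i(s_i)$. Hence
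$$d(j,i)>d(j,i+1)+d(i+1,i+2).$$
The numbers $d_i=\min_{j<i}d(j,i)$ thus exceed $1$ and satisfy $d_i>d_{i+1}+d_{i+2}$. Backward induction gives $d_i\ge2^{(b-1-i)/2}$. As $d_2\le T$, we obtain $b\le2\log_2T+3\le2L$.

We now use a leave-one-out argument, as in Gärtner and Welzl [2001]. By exchangeability, a list of $n'=\lceil4L/\beta\rceil$ draws fails to cover one further draw with probability at most $2L/(n'+1)\le\beta/2$. By Markov's inequality, its uncovered measure exceeds $\beta$ with probability at most $1/2$. The full list consists of $4L$ independent lists of this size, and it covers every arm that any one of them covers. □

Call a run *crowded* if some context ever holds at least $k-1$ tests.

**Lemma 6.** *The run is crowded with probability at most $1/T$.*

*Proof.* Fix $t_0\le t$, put $x=e_t$, and condition on a history after which an epoch begins at $t_0$. It suffices to bound by $T^{-3}$ the probability that $x$ holds at least $k-1$ tests of this epoch after round $t$.

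Condition further on the lists, fair coins and proposals of the epoch. Relabel the trial rounds of $x$ in $[t_0,t]$ as $1,\dots,m$. They are independent of the list of $x$, so Lemma 5 applies to their loss vectors. Except with probability $2\cdot2^{-4L}$, the conclusions of Lemmas 4 and 5 both hold. In that case the uncovered arms have $\mu_x$-measure at most $\beta$, and every covered arm satisfies
$$\sum_{s'=s}^m(\Delta_{s'}(a)-\varepsilon)\le3k/\varepsilon+1\quad\text{for all }s. \tag{5}$$

*Step 1: survival probabilities.* For an arm $a$, let $Z_0=0,Z_1,\dots,Z_m$ be a walk with independent increments. In round $s$ it takes a step with law (4) with probability $\gamma$, and otherwise stays put. Let $u_s(a,c)$ be the probability that $c+Z_{s'}-Z_s\in[1,H-1]$ for all $s\le s'\le m$.

Consider the rounds $s$ in which $Z$ steps up and after which a counter started at $1$ survives in this sense. Their values $Z_{s-1}$ are strictly increasing, lie below $Z_m$, and are at least $\max\{\min_{s'}Z_{s'},Z_m-H\}$. An up-step has probability at least $\gamma/4$, so
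$$\frac\gamma4\sum_{s=1}^mu_s(a,1)\le\mathbf E\min\Big\{H,\ Z_m-\min_sZ_s\Big\}. \tag{6}$$

Suppose $a$ is covered, and let $\xi_s$ be the centered increments of $Z$. By (4) and (5),
$$Z_m-Z_s\le\frac1\varepsilon+\sum_{s'>s}\Big(\xi_{s'}-\frac{\gamma\varepsilon}4\Big).$$
Since $|\xi_s|\le2$ and $\mathbf E\xi_s^2\le\gamma$, we have $\mathbf E\exp(\frac\varepsilon4(\xi_s-\frac{\gamma\varepsilon}4))\le1$. Apply the maximal inequality for nonnegative supermartingales in reverse time. The maximum of the last sum over $s$ exceeds $y$ with probability at most $e^{-\varepsilon y/4}$. Hence the right side of (6) is at most $5/\varepsilon$ for covered arms.

Let $A_s=\sum_a\frac{\alpha r_s(x,a)}Ku_s(a,1)$ while the epoch lasts, and $A_s=0$ afterwards. By Lemma 2 and (6), on every run,
$$\sum_sA_s\le\frac{4\alpha}\gamma\Big(\frac{10}\varepsilon+2\beta H+\beta H\Big)=0.26k. \tag{7}$$
The three terms come from covered arms, uncovered arms and the growth of $r$, respectively.

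*Step 2: concentration.* Let $F_s=\prod_i\sqrt{1+u_s(a_i,c_i)}$, where the product is over the tests $(x,a_i,c_i)$ present after round $s$. Set $F_s=0$ once the epoch has ended. We have $F_0=1$.

Condition on the past before round $s$. For a test whose counter goes from $c_i$ to $c_i'$ in this round, put
$$X_i=\frac{1+u_s(a_i,c_i')}{1+u_s(a_i,c_i)}-1\in[-\tfrac12,1],\qquad y_i=\mathbf EX_i .$$
The definition of $u$ gives $1+u_{s-1}(a_i,c_i)=(1+u_s(a_i,c_i))(1+y_i)$. Since $\Pr[X_i\ne0]\le\gamma\le1/6$, the Cauchy–Schwarz inequality gives $\mathbf EX_i^2\ge6y_i^2$. Using $\sqrt{1+X}\le1+X/2-X^2/12$ on $[-1,1]$, we get
$$\mathbf E\sqrt{1+X_i}-1\le\tfrac12(y_i-y_i^2)\le\tfrac12\log(1+y_i).$$
At most one test is served or started in a round. Consequently,
$$\mathbf EF_s\le\prod_i\sqrt{1+u_s(a_i,c_i)}\,\Big(1+\frac12\sum_i\log(1+y_i)+\frac{A_s}2\Big)\le F_{s-1}e^{A_s/2}.$$
Thus $F_s\exp(-\frac12\sum_{s'\le s}A_{s'})$ is a supermartingale, and (7) yields $\mathbf EF_m\le e^{0.13k}$.

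Each test present after round $m$ contributes a factor $\sqrt2$ to $F_m$. The probability of at least $k-1$ tests is therefore at most $e^{0.13k}2^{-(k-1)/2}\le2^{-4L}$. Finally, $3\cdot2^{-4L}\le T^{-3}$. □

The next lemma is the source of the improvement. It converts regret into log-weight at a rate of order $\varepsilon\log M/K$, whereas the learning rate of EXP4 with per-round cost $\varepsilon$ is of order $\varepsilon/K$.

**Lemma 7.** *We have*
$$\mathbf E\log w_{T+1}(j^*)\ge\frac{\alpha\log M}{2K\gamma}\left(\frac\gamma8(\bar R-2\varepsilon T)-HSL\Big(1+\frac{\mathbf E\nu}{\nu_0}\Big)-1\right).$$

*Proof.* For the analysis only, reserve probability $\gamma$ out of the idle probability of each trial round. On this event, draw a *ghost step* with law (4) for the arm $e_t(j^*)$. Ghost steps do not affect the algorithm, and their expected sum is $\frac\gamma8(\bar R-2\varepsilon T)$.

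Split the rounds of each context $x$ in each epoch into *stretches* according to the value of $\lfloor\log_2r_t(x,x(j^*))\rfloor$. As $r_t$ is nondecreasing and lies in $[1,3K]$, each stretch consists of consecutive rounds of its context. There are at most $SL(1+\nu/\nu_0)$ stretches in all.

Call $s$ a *ladder round* if the ghost steps up at $s$, and a counter started at $1$ and driven by the later ghost steps of the same stretch reaches $H$ before $0$. A stretch whose ghost steps sum to $z$ has at least $z-H$ ladder rounds. Indeed, for each integer $0\le y\le z-H$, the last step of its partial sums from $y$ to $y+1$ is one. By Lemma 6,
$$\sum_s\Pr[s\text{ is a ladder round and the run is not crowded}]\ \ge\ \frac\gamma8(\bar R-2\varepsilon T)-HSL\Big(1+\frac{\mathbf E\nu}{\nu_0}\Big)-1. \tag{8}$$

Fix $s$, and put $x=e_s$ and $a=x(j^*)$. Condition on an uncrowded past, on $B_s$, and on $s$ being a trial round. Write $r=r_s(x,a)$. We compare two outcomes of round $s$:

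- (G) The ghost steps up. This has probability at most $\gamma$.
- (A) A test on $(x,a)$ starts. This has probability $\alpha r/K$.

The resulting states of the algorithm differ only by the new test. Since the adversary is oblivious, we can couple the two continuations as follows. They share all lists, fair coins, proposals, starts, and services and steps of common tests. The new test after (A) is served exactly when the ghost moves in context $x$ after (G), and it takes the same step.

Under this coupling, the states differ only by the new test until that test terminates, the epoch ends, or the run after (G) becomes crowded. Hence, if $s$ is a ladder round of an uncrowded run after (G), then the new test succeeds after (A). It does so in a round $t$ with $r_t(x,a)\le2r$, and thus adds at least $\log M/(2r)$ to $\log w(j^*)$.

The expected contribution to $\log w_{T+1}(j^*)$ of a test started in round $s$ is therefore at least $\frac{\alpha r}{K\gamma}\cdot\frac{\log M}{2r}$ times the $s$-th term of (8). Summing over $s$ proves the claim. □

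*Proof of Theorem 2.* Lemmas 2 and 7 give
$$\bar R\le2\varepsilon T+\frac{16K\log N}{\alpha\log M}+\frac{16M}{\alpha\log M}\mathbf E\nu+\frac8\gamma\left(HSL\Big(1+\frac{\mathbf E\nu}{\nu_0}\Big)+1\right).$$
The second term equals $6400\varepsilon T$, and the third is at most $H\mathbf E\nu$. By (2), the fourth is at most
$$H\mathbf E\nu+\frac{2H\beta K}M=H\mathbf E\nu+\frac{2K}{\varepsilon M}\le H\mathbf E\nu+\varepsilon T.$$
Substituting into Lemma 3 cancels the terms in $\mathbf E\nu$ and leaves $R_T=O(\varepsilon T)$. □

## 4 Committed players and adaptive adversaries

Throughout this section, $T\ge K\min\{S,\log_2N\}$, and the symbols $n,m,s,\varepsilon$ are redefined. If $K$ is bounded by a constant, both theorems below follow from Lemma 1(i). We may thus assume $K\ge2056$. When a construction uses fewer than $N$ experts, the rest are duplicates.

### 4.1 Lower bound for committed players

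**Theorem 3.** *For every committed player, some oblivious adversary forces $R_T=\Omega(\sqrt{KT\min\{S,\log_+(N/K)\}})$.*

*Proof.* Put $m=\lfloor K/2\rfloor$, $s=\min\{S,\lfloor\log_2(N/m)\rfloor\}$, $n=\lceil4T/m\rceil\ge s$ and $\varepsilon=\sqrt{s/n}/120$.

*A code.* A Hamming ball of radius $s/10$ in $\mathbb F_2^s$ has size $V<2^{s/2}$. Let $\mathcal C^\perp$ be a maximal subspace with no nonzero word of weight at most $s/10$, and let $\mathcal C$ be its dual. By maximality, the balls around $\mathcal C^\perp$ cover $\mathbb F_2^s$, so $|\mathcal C|\le V$. Since $V^2<2^s$, some $z$ has distance more than $s/10$ from $\mathcal C$. By the choice of $\mathcal C^\perp$, a uniform word of $\mathcal C$, or of $z+\mathcal C$, is uniform on any set of at most $s/10$ coordinates.

*The instances.* The arms are $(u,b)\in[m]\times\{0,1\}$, and any leftover arm has loss $1$. The experts are $(u,v)\in[m]\times\mathcal C$. We call $u$ the *block*. In each round, $x_t$ is drawn uniformly from $[s]$ and expert $(u,v)$ recommends $(u,v(x_t))$.

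Block $u$ has a hidden word $\theta_u$. Let $y_{t,u}$ equal $\theta_u(x_t)$ with probability $1/2+\varepsilon$, and its complement otherwise, with independent noise. Set $\ell_t(u,b)=\mathbf 1[b\ne y_{t,u}]$. The mean loss of expert $(u,v)$ is then
$$\tfrac12-\varepsilon+2\varepsilon\,\mathrm{dist}(v,\theta_u)/s.$$

Under $P_0$, the hidden words are independent and uniform on $z+\mathcal C$. Under $P_u$, the word $\theta_u$ is instead uniform on $\mathcal C$. Let $T_u$ count the rounds in which the player selects an expert of block $u$. Under $P_u$, the expected regret against $(u,\theta_u)$ is at least $\frac\varepsilon5\mathbf E[T-T_u]$.

*Indistinguishability.* The player selects its block before seeing $x_t$. Each block therefore supplies a stream of pairs $(x,y)$ that are i.i.d. given its hidden word. We claim that the laws of the first $n$ pairs of block $u$ under $P_0$ and $P_u$ are within total variation distance $1/4$.

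Condition on the first components, and let $n_x$ count the occurrences of $x$. By Pinsker's inequality, the two possible laws of the corresponding $n_x$ bits are at distance $\delta_x\le3\varepsilon\sqrt{n_x}$. These bits can thus be generated by reading $\theta_u(x)$ with probability $\delta_x$, and otherwise sampling from the common part of the two laws. The set of coordinates read is independent of $\theta_u$, and its expected size is at most $3\varepsilon\sqrt{sn}=s/40$. With probability at least $3/4$, its size is at most $s/10$. In that case the coordinates read are uniform under both $P_0$ and $P_u$, which proves the claim.

Since $\sum_uP_0[T_u\ge n]\le T/n\le m/4$, some $u$ has $P_0[T_u\ge n]\le1/4$. This event depends on the stream of block $u$ only through its first $n$ pairs, so $P_u[T_u<n]\ge1/2$. As $T_u<n$ implies $T_u\le T/2$, the expected regret is at least $\varepsilon T/20=\Omega(\sqrt{sKT})$. By averaging, some fixed sequence of advice and losses forces this regret. □

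### 4.2 Lower bound for adaptive adversaries

**Theorem 4.** *For every observing player, some adaptive adversary forces $R_T=\Omega(\sqrt{KT\min\{S,\log_+(N/K)\}})$.*

*Proof.* Put $s=\min\{S,\lfloor\log_4(N/(3K))\rfloor\}$. If $s<3$, Lemma 1(i) suffices, so assume $s\ge3$.

*The experts.* Say that sets $Q_1,\dots,Q_s\subseteq[K]$, each of size at most $K/256$, *capture* a word $v\in[K]^s$ if $v(x)\in Q_x$ for at least $s/2$ indices $x$. Fixed sets capture a uniform word with probability at most $2^s256^{-s/2}=8^{-s}$. Among $3K4^s$ independent uniform words, they capture at least $3K$ with probability at most
$$\binom{3K4^s}{3K}8^{-3Ks}\le(e2^{-s})^{3K}<2^{-Ks}.$$
There are at most $2^{Ks}$ choices of the sets. Hence there are words $v_j$, $j\in[3K4^s]$, of which no choice captures more than a fraction $4^{-s}$.

*The instances.* Let $n=\lfloor T/s\rfloor\ge K$, $n_0=\lceil256n/K\rceil\le257n/K\le n/8$ and $\varepsilon=1/(4\sqrt{n_0})$. Play $s$ periods of $n$ rounds, with expert $j$ recommending $v_j(x)$ throughout period $x$. Leftover rounds repeat the last advice and have zero losses.

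Under $P_0$, all losses in the periods are independent $\mathrm{Ber}(1/2)$. Under $P_j$, arm $v_j(x)$ instead has loss $\mathrm{Ber}(1/2-\varepsilon)$ in period $x$, until it has been pulled $n_0$ times in that period. By the chain rule, the laws of the player's history satisfy $D_{\mathrm{KL}}(P_j\|P_0)\le4\varepsilon^2sn_0=s/4$.

*The regret.* Let $Q_x$ be the set of arms pulled at least $n_0$ times in period $x$, so $|Q_x|\le K/256$. Draw $J$ uniformly, and let $E$ be the event that these sets capture $v_J$. If the history follows $P_0$, then $E$ has probability at most $4^{-s}$. If it follows $P_J$, the data processing inequality gives
$$\Pr[E]\le\frac{s/4+\log2}{s\log4}\le\frac12.$$
Outside $E$, expert $J$ keeps its advantage through at least $s/2$ entire periods. Its expected loss is therefore at most $sn/2-\varepsilon sn/4$. The player's expected loss is at least $sn/2-\varepsilon sn_0$. For some $j$, the regret under $P_j$ is thus at least $\varepsilon sn/8=\Omega(\sqrt{sKT})$. □

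## 5 Conclusion

We studied BwE when the advice takes at most $S$ values. For committed players and for adaptive adversaries, we determined the minimax regret for every $S$. For an observing player against an oblivious adversary, we showed that the Seldin–Lugosi lower bound is tight whenever $S\log^4T\le K^{1-\delta}$. In this regime, seeing the advice first can be worth a factor of order $\sqrt{\log K}$.

The upper bound has large constants and gives no improvement once $S\log^4T$ reaches $K$. We have not determined the minimax regret of observing players against oblivious adversaries outside the range of Theorem 1(b). In particular, we do not know whether the dependence on $\log T$, which comes from keeping the number of simultaneous tests small, can be removed.

## A Omitted proofs

### A.1 Proof of Lemma 1

(i) This is the construction of Seldin and Lugosi [2016]. Let $s=\min\{S,\lfloor\log_KN\rfloor\}$, and take one expert for each word in $[K]^s$. Play $s$ independent $K$-armed bandit problems of length $n=\lfloor T/s\rfloor\ge K$, with expert $v$ recommending $v(x)$ in the $x$-th problem. Each can be made to cost $\frac1{20}\min\{\sqrt{Kn},n\}$ in expected regret [Auer et al., 2002, Theorem 5.1]. The total is $\Omega(\sqrt{sKT})$.

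(ii) We may assume $S\le T$. Let $\eta=\sqrt{S/T}$. For a distribution $q$ on $[N]$, write $q(x,a)=\sum_{j:x(j)=a}q(j)$ and
$$\psi_x(q)=\frac2\eta\Big(\sqrt K-\sum_a\sqrt{q(x,a)}\Big)\in[0,2\sqrt K/\eta].$$
Draw $J_t$ from a minimizer $q_t$ of $F_t=\sum_{s<t}f_s+\sum_{x\in\{e_1,\dots,e_{t-1}\}}\psi_x$. Here $f_t=0$ if $e_t$ is new, and otherwise $f_t(q)=\ell_t(I_t)q(e_t,I_t)/q_t(e_t,I_t)$. In a previously seen context, every recommended arm has positive probability because the square root has infinite slope at zero. So $f_t$ is an unbiased estimate of the loss of $q$ in those rounds.

For such a round, put $p=q_t(e_t,I_t)$ and $p'=q_{t+1}(e_t,I_t)$. First-order optimality of $q_t$ gives
$$F_{t+1}(q_{t+1})-F_t(q_t)\ge f_t(q_{t+1})+\frac{(\sqrt p-\sqrt{p'})^2}{\eta\sqrt p}\ge f_t(q_t)-\frac\eta{\sqrt p},$$
where the last step uses $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$. In the other rounds, of which there are at most $S$, the left side is nonnegative. Since $\mathbf E[p^{-1/2}]\le\sqrt K$, telescoping yields $R_T\le S+2S\sqrt K/\eta+\eta T\sqrt K=O(\sqrt{SKT})$. □

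### A.2 Proof of Lemma 4

Fix a time interval. Let $U'$ and $U$ be its training rounds and trial rounds with context $x$, and let $q_t$ be the baseline's distribution in round $t$. Telescoping $\log q_t(i)$ in (3), and using $q_t(i)\ge1/(nT)$, gives
$$\sum_{t\in U'}\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le\frac{\log(nT)+2}\eta+\frac\eta2\sum_{t\in U'}\langle q_t,\hat\ell_t^2\rangle .$$
We have $\langle q_t,\hat\ell_t\rangle=\ell_t(B_t)-\eta\sum_{i'}\hat\ell_t(i')$ and $\langle q_t,\hat\ell_t^2\rangle\le\sum_{i'}\hat\ell_t(i')$. As $n\le T$,
$$\sum_{t\in U'}\big(\ell_t(B_t)-\hat\ell_t(i)\big)\le\frac{2L}\eta+\frac{3\eta}2\sum_{t\in U'}\sum_{i'}\hat\ell_t(i'). \tag{9}$$

In a training round, $\eta\hat\ell_t(i)\le\log(1+\eta\ell_t(a_i)\mathbf 1[i=i_t]/q_t(i))$. Hence $\exp(\eta(\hat\ell_t(i)-\ell_t(a_i)))$ has conditional mean at most $1$. Except with probability $e^{-5L}$,
$$\sum_{t\in U'}\big(\hat\ell_t(i)-\ell_t(a_i)\big)\le5L/\eta. \tag{10}$$

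Next let $X_t=\Delta_t(a_i)-\varepsilon$ in trial rounds and $X_t=-(\Delta_t(a_i)-\varepsilon/2)$ in training rounds. Given the past and $B_t$, this is $-\varepsilon/4$ plus a symmetric variable bounded by $2$, so $\mathbf Ee^{\varepsilon X_t/8}\le1$. Except with probability $e^{-5L}$,
$$\sum_{t\in U}(\Delta_t(a_i)-\varepsilon)\le\sum_{t\in U'}(\Delta_t(a_i)-\varepsilon/2)+40L/\varepsilon. \tag{11}$$

Since $2nT^2e^{-5L}\le2^{-4L}$, inequalities (10) and (11) hold for all $i$ and all intervals with the required probability. On this event, (9), (10) and $\eta=\varepsilon/(3n)$ give
$$\sum_{t\in U'}(\Delta_t(a_i)-\varepsilon/2)\le\frac{7L}\eta+\frac{15nL}2\le\frac{29nL}\varepsilon .$$
By (11) and $n\ge4$, the sum over $U$ is at most $40nL/\varepsilon=k/\varepsilon$. □
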